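# On Boundary Correction by a Single Transformation in Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized reflection method reduces the boundary bias of a kernel density estimator by transforming the data and then reflecting them. In the version of Karunamuni and Alberts the transformation changes with the point of estimation, and the estimate need not integrate to one. We ask whether one transformation can serve all points, in which case the estimate is a density. We consider densities on $[0,\infty)$ with two bounded continuous derivatives, $f(0)>0$ and $f'(0)\ne0$, and find that the answer depends on the kernel.

For the Epanechnikov kernel, an explicit transformation built from the roots of $\tan\xi=\xi$ gives bias $O(h^2)$ uniformly, where $h$ is the bandwidth. Given a bound on $|f'(0)/f(0)|$, its plug-in version has mean squared error $O(n^{-4/5})$. For the kernels proportional to $(1-t^2)_+^p$, $p=2,3,\dots$, no transformation gives bias $O(h^2)$. The least uniform bias has exact order $h^{1+1/p}$ for odd $p$ and $h^{p(p+2)/(p^2+p-1)}$ for even $p$. For the Gaussian kernel it is asymptotic to $\beta|f'(0)|h/\sqrt{2\log(1/h)}$, where $\beta=0.2801\ldots$ is Bernstein's constant. When $f''$ is square integrable, integrated squared bias $O(h^4)$ is attainable with the polynomial kernels if and only if $p\le3$.

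**Keywords:** Boundary bias; Data sharpening; Kernel mixtures; Reflection.

**AMS Subject Classification:** Primary: 62G07; Secondary: 41A29, 41A30

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a density $f$ on $[0,\infty)$. Given a symmetric probability density $K$ and a bandwidth $h$, write $K_h(x)=h^{-1}K(x/h)$. The ordinary kernel estimator is inconsistent at the origin when $f(0)>0$. The reflection estimator

$$f_n^R(x)=\frac1n\sum_{i=1}^n\{K_h(x+X_i)+K_h(x-X_i)\},\qquad x\ge0,\tag{1.1}$$

is consistent and is itself a density. Its bias near the origin, however, is of order $h$ unless $f'(0)=0$, because the even extension of $f$ has a corner there. The following lines of work bear on this difficulty:

(i) Reflection and smoother extensions of $f$ (Schuster, 1985; Cline and Hart, 1991; Mynbaev and Martins-Filho, 2019).

(ii) Boundary kernels and local polynomials (Jones, 1993; Cheng et al., 1997; Bertin and Klutchnikoff, 2026).

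(iii) Transformation followed by back-transformation (Marron and Ruppert, 1994).

(iv) Moving the data inside the kernel near an endpoint (Zhang et al., 1999; Hall and Park, 2002; Karunamuni and Alberts, 2005).

(v) Data sharpening (Choi and Hall, 1999; Hall and Minnotte, 2002), and the related approximation of densities by kernel mixtures (Kruijer et al., 2010; Scricciolo, 2012).

Smoother extensions and the methods in (ii) can give negative estimates. Method (iii) gives a density, but changes the shape of the kernel from place to place. Zhang et al. (1999) transform only the reflected copy of the sample, which alters the total mass. The other two methods in (iv) move the data afresh for each point of estimation. The methods in (v) keep the kernel and alter only the distribution of its centres, but their higher order accuracy rests on a smoothness that fails at a corner.

In this paper we study the estimators

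$$\tilde f_{n,g}(x)=\frac1n\sum_{i=1}^n\{K_h(x+g(X_i))+K_h(x-g(X_i))\},\qquad x\ge0.\tag{1.2}$$

Karunamuni and Alberts (2005) introduced this form with a different transformation $g=g_c$ at each point $x=ch$ of the boundary region. Is that dependence on $x$ necessary? If $g$ depends on $h$ and $f$ but not on $x$, then (1.2) is the reflection estimator of one adjusted sample, and is therefore a density. We have not found this question treated in the literature.

We show that a single transformation suffices for the Epanechnikov kernel. The transformation cannot be confined to the boundary region, and ours oscillates on the scale $h$ over an interval of fixed length. For the biweight and triweight kernels the least uniform bias has exact order $h^{8/5}$ and $h^{4/3}$, respectively, when $f(0)>0$ and $f'(0)\neq0$. For the Gaussian kernel only a factor of order $\sqrt{\log(1/h)}$ can be gained over (1.1). The lower bounds hold for every sample and every way of moving or reweighting the data before reflection, with non-negative weights summing to one. They therefore determine how far the ideas in (v) can go at a reflecting boundary.

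The estimator and the theorems are presented in Section 2. Section 3 compares the kernels, Section 4 gives closing comments, and the proofs are in the Appendix.

## 2 Methodology and Main Results

### 2.1 Preliminaries

We assume throughout that

$$f\in C^2[0,\infty),\qquad f,\ f',\ f''\text{ are bounded},\qquad f(0)>0,\tag{2.1}$$

and we put $d=f'(0)/f(0)$. The kernel is either the standard normal density or

$$K(t)=c_p(1-t^2)^p\,I_{[-1,1]}(t),\qquad p=1,2,\dots,\tag{2.2}$$

where $c_p$ is the normalizing constant. The cases $p=1,2,3$ are the Epanechnikov, biweight and triweight kernels. A *transformation* is a continuous increasing map of $[0,\infty)$ onto itself that does not depend on $x$. A *cutoff* is an even, infinitely differentiable, compactly supported function $\chi$ with $0\le\chi\le1$ and $\chi=1$ near $0$.

Define

$$m(u)=\int_{|u|}^\infty(t-|u|)K(t)\,dt.$$

Then $m''=K-\delta_0$, where $\delta_a$ is the unit mass at $a$. It follows that, uniformly in $x\ge0$,

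$$\mathrm E f_n^R(x)=f(x)+2hf'(0)\,m(x/h)+O(h^2).\tag{2.3}$$

A single transformation must cancel the second term at all $x$ simultaneously.

**Remark:** Karunamuni and Alberts also allow different transformations $g_1,g_2$ in the two terms of (1.2). If these do not depend on $x$, the total mass is

$$1+\frac1n\sum_{i=1}^n\int_{g_1(X_i)/h}^{g_2(X_i)/h}K(t)\,dt.$$

This equals one for every sample only if $g_1$ can be replaced by $g_2$ without changing the estimator. Thus (1.2) covers all such pairs that always yield a density.

### 2.2 Estimation of d

For the plug-in estimator we suppose that a positive number $D\ge|d|$ is known. Let $n_1$ and $n_2$ count the observations in $[0,h]$ and $(h,2h]$, and let

$$\hat d=\text{the point of }[-D,D]\text{ nearest to }\ \frac{n_2-n_1}{h\max(n_1,1)}.\tag{2.4}$$

When $h\asymp n^{-1/5}$,

$$\mathrm E(\hat d-d)^2=O(h^2).\tag{2.5}$$

Smoother estimators of $d$ are given by Pinkse and Schurter (2020). We do not use a pilot bandwidth $h_1=o(h)$, as Karunamuni and Alberts do, because the resulting stochastic error $(nh_1^3)^{-1/2}$ is too large for (2.5).

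### 2.3 The Proposed Density Estimator

Let $K$ be the Epanechnikov kernel. The positive zeros of its Fourier transform are the roots $\xi_k\in(k\pi,k\pi+\pi/2)$, $k\geq1$, of $\tan\xi=\xi$. With $N=\lfloor1/(2Dh)\rfloor$, put

$$S_N(u)=\frac23\sum_{k=1}^N\frac{\cos(\xi_ku)-1}{\xi_k\sin\xi_k},\qquad u\ge0.\tag{2.6}$$

Fix a cutoff $\chi$. For $|\theta|\le D$, define $g_\theta$ through its inverse:

$$g_\theta^{-1}(y)=y-\theta h^2\chi(y)S_N(y/h).\tag{2.7}$$

Since $|\sin\xi_k|>0.95$, we have $|S_N'|\le0.71N$ and $|S_N|\le C\log(1/h)$. For small $h$ the derivative of (2.7) therefore lies in $[1/2,3/2]$. Hence $g_\theta$ is a smooth transformation, with $g_\theta(0)=0$ and $g_\theta'(0)=1$. The proposed estimator is

$$\hat f_n=\tilde f_{n,g_{\hat d}}.\tag{2.8}$$

It is non-negative and integrates to one for every sample.

**Theorem 2.1.** *Assume* (2.1) *and $|d|\le D$, and let $K$ be the Epanechnikov kernel.*

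(a) *The bias $b_h(x)=\mathrm E\tilde f_{n,g_d}(x)-f(x)$ satisfies $\sup_{x\ge0}|b_h(x)|=O(h^2)$ as $h\to0$.*

(b) *Let $h\asymp n^{-1/5}$. Let $\hat d$ be any statistic with values in $[-D,D]$ such that $\mathrm E(\hat d-d)^2\to0$. Then*

$$\hat f_n(x)-f(x)=b_h(x)+\{f_n^R(x)-\mathrm Ef_n^R(x)\}-2hf(0)m(x/h)(\hat d-d)+R_n(x),\tag{2.9}$$

*where $\sup_x\mathrm ER_n(x)^2=o(n^{-4/5})$. In particular, with the pilot* (2.4),

$$\sup_{x\ge0}\mathrm E\{\hat f_n(x)-f(x)\}^2=O(n^{-4/5}).$$

For $x\ge h$ the pilot term in (2.9) vanishes, and the variance is that of the ordinary kernel estimator up to $o(1/(nh))$. For $x<h$ the pilot term can contribute to the leading order.

**Remark:** When $f'(0)\ne0$, the correction cannot be confined to a shrinking interval. Let $K$ be as in (2.2), and suppose that $g(y)=y$ for $y\ge b$, where $b\to0$ with $h$. Then (1.2) and (1.1) give the same mass to $[0,b+h]$. Using $m''=K-\delta_0$, we obtain

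$$\int_0^{b+h}(\mathrm E\tilde f_{n,g}-f)=h^2\int_{-1}^1m(t)f'(b+h-ht)\,dt\sim h^2f'(0)\int m.$$

The uniform bias is thus at least a positive multiple of $h^2/(b+h)$, which is not $O(h^2)$.

### 2.4 The Least Attainable Bias

For $1<s\le\infty$, define

$$B_s(h)=\inf_g\|\mathrm E\tilde f_{n,g}-f\|_{L^s[0,\infty)}.$$

The infimum is over all non-random transformations, which may use complete knowledge of $f$. Our lower bounds also apply to the distance from $f$ to any mixture

$$\int\{K_h(x+y)+K_h(x-y)\}\,\Pi(dy),\qquad\Pi\text{ a probability measure on }[0,\infty).\tag{2.10}$$

In particular, they apply to the estimate (1.2) itself, however $g$ is chosen from the data. For the kernel (2.2), put

$$v=\begin{cases}h^{1/p},&p\text{ odd},\\[2pt] h^{(p+1)/(p^2+p-1+1/s)},&p\text{ even},\end{cases}\tag{2.11}$$

with $1/\infty=0$. The next theorem is our main result.

**Theorem 2.2.** *Assume* (2.1), *$f'(0)\ne0$ and $f''\in L^s$, where $1<s\le\infty$. Let $K$ be given by* (2.2). *There are positive constants $c$ and $C$, depending only on $f$, $p$ and $s$, such that for all small $h$*

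$$c\,(hv)^{1+1/s}\le B_s(h)\le C\{(hv)^{1+1/s}+h^2\}.\tag{2.12}$$

*The lower bound holds for every mixture* (2.10). *In particular:*

(a) *$B_\infty(h)\asymp h^{1+1/p}$ for odd $p$, and $B_\infty(h)\asymp h^{p(p+2)/(p^2+p-1)}$ for even $p$. Thus $B_\infty(h)=O(h^2)$ if and only if $p=1$.*

(b) *If $f''\in L^2$, then $B_2(h)=O(h^2)$ if and only if $p\le3$.*

**Corollary 2.1.** *Assume* (2.1), (2.2) *and $f'(0)\neq0$, and let $h\to0$ and $nh\to\infty$. With infima over non-random transformations,*

$$\inf_g\sup_x\mathrm E\{\tilde f_{n,g}(x)-f(x)\}^2\asymp B_\infty(h)^2+\frac1{nh}.$$

*If $f''\in L^2$, then also*

$$\inf_g\mathrm E\int_0^\infty(\tilde f_{n,g}-f)^2\asymp B_2(h)^2+\frac1{nh}.$$

For the Gaussian kernel we can identify the constant. Let

$$\beta=\inf_U\,\sup_{u\in\mathbb R}\big||u|-U(u)\big|,\tag{2.13}$$

where $U$ ranges over entire functions of exponential type at most one. This is Bernstein's constant $0.28016\ldots$; see Varga and Carpenter (1985) and Lubinsky (2007).

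**Theorem 2.3.** *Assume* (2.1) *and $f'(0)\ne0$, and let $K$ be the standard normal density. Then, as $h\to0$,*

$$B_\infty(h)\sim\frac{\beta\,|f'(0)|\,h}{\sqrt{2\log(1/h)}}.$$

*The same is true of the least uniform distance from $f$ to the mixtures* (2.10).

## 3 Discussion

Table 1 gives the resulting orders for the first four polynomial kernels, with the risks optimized over the bandwidth.

**Table 1:** Best orders over non-random transformations when $f'(0)\ne0$. The last two columns assume $f''\in L^2$. Entries written with $O$ are upper bounds, and the others are exact.

| Kernel | $B_\infty(h)$ | Maximal MSE | $B_2(h)$ | MISE |
|---|---|---|---|---|
| Epanechnikov | $h^2$ | $n^{-4/5}$ | $O(h^2)$ | $O(n^{-4/5})$ |
| Biweight | $h^{8/5}$ | $n^{-16/21}$ | $O(h^2)$ | $O(n^{-4/5})$ |
| Triweight | $h^{4/3}$ | $n^{-8/11}$ | $h^2$ | $n^{-4/5}$ |
| $p=4$ | $h^{24/19}$ | $n^{-48/67}$ | $h^{49/26}$ | $n^{-49/62}$ |

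The following informal account explains the role of parity. The kernel is smooth except at $\pm1$, where its $p$th derivative jumps. A mixture can therefore imitate a corner at $0$ only if its centres are distributed irregularly near $\pm h$. Those centres also disturb the mixture at $\pm2h$. This must be repaired by centres near $\pm3h$, and so on. The requirement that the distribution of centres be non-negative limits the size of these irregularities, and the corner remains rounded over a length of order $hv$.

For odd $p$ the irregularity changes sign at each step. A peak must be followed by an equally deep trough, so tall peaks are impossible. For even $p$ the sign is preserved, and a sequence of tall positive peaks can carry much larger oscillations. The jump in the next derivative of $K$ slowly disperses these peaks and limits their mass, which leads to the second exponent in (2.11).

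## 4 Final Remarks

The transformation of Karunamuni and Alberts need not vary with the point of estimation when the kernel is Epanechnikov's. For the smoother kernels considered here and $f'(0)\ne0$, it must vary if the bias is to be uniformly $O(h^2)$. In this problem the choice of kernel affects the rate of convergence as well as the constants.

Our lower bounds concern the form (2.10). They do not apply to back-transformed estimators or to renormalized locally adaptive ones. Corollary 2.1 concerns non-random transformations, and does not exclude better risks from a data-driven $g$ that does its own smoothing and is used with a much smaller $h$. All the results are asymptotic, and we have not studied (2.8) by simulation. Its finite sample behaviour and the choice of $D$ and $\chi$ remain to be examined.

## A Appendix

Below, $c$ and $C$ are positive constants that do not depend on $n$, $h$, $x$ or the mixture, and $h$ is sufficiently small. Unmarked norms are over $\mathbb R$, and $\widehat\phi(\xi)=\int\phi(u)e^{-i\xi u}du$. Put $u=x/h$, $F(u)=f(h|u|)$ and $\epsilon=hf'(0)$. In the sense of distributions,

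$$F''=2\epsilon\delta_0+h^2f''(h|\cdot|),\qquad K*F-F=m*F''=2\epsilon m+O(h^2).\tag{A.1}$$

This gives (2.3). If $f''\in L^s$, the last remainder has $L^s$ norm $O(h^{2-1/s})$.

### Proof of (2.5)

By Taylor's theorem, $n_2-n_1-dhn_1$ has mean $O(nh^3)$, and its variance is $O(nh)$. The event $n_1\ge nhf(0)/2$ therefore contributes at most $C\{h^2+(nh^3)^{-1}\}$ to $\mathrm E(\hat d-d)^2$. By Chebyshev's inequality its complement has probability $O(1/(nh))$, and $|\hat d-d|\le2D$ there. ∎

### Proof of Theorem 2.1

Extend $S_N$ and $g_\theta^{-1}$ as odd functions. We first show that

$$\sup_u|K*S_N'(u)-2m(u)|\le C/N.\tag{A.2}$$

By symmetry we may take $u\ge0$. We have $S_N'(u)=-\frac23\sum_{k\le N}\sin(\xi_k|u|)/\sin\xi_k$. Since $\widehat K(\xi_k)=0$, both terms in (A.2) vanish for $u\ge1$. For $0\le u\le1$ the same fact gives

$$K*S_N'(u)=-\frac43\sum_{k=1}^N\frac{L(\xi_k)}{\sin\xi_k},\qquad L(z)=\int_u^1K(t)\sin\{z(t-u)\}\,dt.$$

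The function $\Delta(z)=\sin z-z\cos z=z^3/3+\cdots$ has a triple zero at $0$ and simple zeros at $\pm\xi_k$. It has no others, because the Bessel function $J_{3/2}$ has only real zeros (Watson, 1944, §15.25). Let $\Gamma$ be the square with vertices $(N+1)\pi(\pm1\pm i)$. Since $\Delta'(z)=z\sin z$, the residue theorem gives

$$3m(u)+2\sum_{k=1}^N\frac{L(\xi_k)}{\sin\xi_k}=\frac1{2\pi i}\oint_\Gamma\frac{zL(z)}{\Delta(z)}\,dz.$$

On $\Gamma$ we have $|\tan z|\le2$ and $|\cos z|\ge ce^{|\operatorname{Im}z|}$, so $|\Delta(z)|\ge cNe^{|\operatorname{Im}z|}$. Two integrations by parts give $zL(z)=K(u)+O(e^{|\operatorname{Im}z|}/N)$. The integrand is thus $O(N^{-1}e^{-|\operatorname{Im}z|}+N^{-2})$, and the integral is $O(1/N)$. This proves (A.2).

Next we show that

$$\sup_{N,u}\int_{u-1}^{u+1}S_N^2\le C.\tag{A.3}$$

The numbers $1/(\xi_k\sin\xi_k)=(-1)^k(1+\xi_k^2)^{1/2}/\xi_k^2$ are square summable. They alternate and decrease in modulus, so the constant term of (2.6) is bounded. The frequencies $0,\pm\xi_k$ are separated by at least $\pi/2$. For such frequencies, the integral of the squared modulus of an exponential sum over an interval of length two is at most a constant times the sum of its squared coefficients (Ingham, 1936). This gives (A.3).

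Let $H$ be the odd extension of the distribution function of $X_1$, and let $A=\chi H'$. Both $H'=f(|\cdot|)$ and $A$ are Lipschitz. Uniformly in $y$ and $|\theta|\le D$,

$$H(g_\theta^{-1}(y))=H(y)-\theta h^2A(y)S_N(y/h)+O(h^4\log^2h).$$

Now $\mathrm E\tilde f_{n,g_\theta}=K_h'*(H\circ g_\theta^{-1})$ and $\|K_h'\|_1=O(1/h)$. Hence

$$\mathrm E\tilde f_{n,g_\theta}(x)=\mathrm Ef_n^R(x)-\theta hI(x)+O(h^3\log^2h),\tag{A.4}$$

where $I(x)=\int K'(t)A(x-ht)S_N(u-t)\,dt$. By (A.3) and then (A.2),

$$I(x)=A(x)\,K*S_N'(u)+O(h)=2f(0)m(u)+O(h).\tag{A.5}$$

Taking $\theta=d$ and using (2.3) proves (a).

For (b), let $Z(\theta)=\tilde f_{n,g_\theta}(x)-\mathrm E\tilde f_{n,g_\theta}(x)$. By (2.7), both $|g_\theta(y)-y|$ and $|\partial g_\theta(y)/\partial\theta|$ are at most $Ch^2\log(1/h)$. The $i$th summand of (1.2) is therefore Lipschitz in $\theta$, with derivative bounded by $C\log(1/h)\,I[|X_i-x|\le2h]$. Consequently

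$$\mathrm E\sup_{|\theta|\le D}|Z(\theta)-Z(0)|^2\le2D\int_{-D}^D\mathrm EZ'(\theta)^2\,d\theta\le Cn^{-1}h\log^2h.$$

Here $Z(0)=f_n^R(x)-\mathrm Ef_n^R(x)$. Together with (A.4) and (A.5), this yields (2.9) with

$$\mathrm ER_n(x)^2\le C\{h^4\,\mathrm E(\hat d-d)^2+h^6\log^4h+n^{-1}h\log^2h\}=o(n^{-4/5}).$$

The last assertion follows from (2.5) and $\operatorname{Var}f_n^R(x)\le C/(nh)$. ∎

### Proof of the lower bound in Theorem 2.2

Put $w=h/v^{p-1}$. For odd $p$ we have $w=v$. For even $p$, (2.11) gives

$$v=w^{(p+1)/(p+1/s)},\qquad w^{p+2}=hv^{1+1/s}.\tag{A.6}$$

In both cases

$$v\le w\to0,\qquad h\le w^p,\qquad hw^2\le hv^{1+1/s}.\tag{A.7}$$

Let $Y$ have law $\Pi$, and let $\mu$ be $h^{-1}$ times the sum of the laws of $Y/h$ and $-Y/h$. The mixture (2.10) at $x=hu$ equals $G(u)$, where $G=K*\mu$. Its $L^s[0,\infty)$ distance from $f$ is $(h/2)^{1/s}\eta$, where $\eta=\|G-F\|_s$. We must show that $\eta\ge chv^{1+1/s}$, and so we may assume that $\eta\le hv^{1+1/s}$.

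On an interval $I$ of length $1/2$ we have $G\ge c\mu(I)$ and $\int_IG\le C$. Hence

$$\sup_a\mu[a,a+1]\le C.\tag{A.8}$$

Let $J=2^pp!\,c_p$ and $\kappa=p(p+1)/2$. Expanding $K$ at $\pm1$ gives the distributional derivatives

$$K^{(p+1)}=J\{\delta_{-1}-(-1)^p\delta_1\}+k_1,\tag{A.9}$$

$$K^{(p+2)}=J\{\delta_{-1}'-\delta_1'-\kappa(\delta_{-1}+\delta_1)\}+k_2\qquad(p\text{ even}).\tag{A.10}$$

Here $k_1$ and $k_2$ are polynomials on $(-1,1)$ and vanish elsewhere, and $k_1$ has degree $p-1$. By (A.8), $k_1*\mu$ and $k_2*\mu$ are bounded.

Let $\mu_j$ be $\mu$ recentred at $2j-1$, that is, $\mu_j(\cdot)=\mu(\cdot+2j-1)$. Put $M(r)=\mu[1-r,1+r]$. For a Schwartz function $\phi$, (A.9) gives

$$(-1)^{p+1}\int\phi^{(p+1)}G(\cdot+2j)=J\Big\{\int\phi\,d\mu_{j+1}-(-1)^p\int\phi\,d\mu_j\Big\}+O(\|\phi\|_1).\tag{A.11}$$

We use $\phi=r^p\varphi(\cdot/r)$, where $0<r\le1/2$ and $\varphi$ is a fixed smooth function of compact support. By Hölder's inequality, replacing $G$ by $F$ changes the left side of (A.11) by $O(r^{-1/s}\eta)$.

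First take $j=0$, with $\varphi$ supported in $(-1,1)$ and $\varphi^{(p-1)}(0)=1$. By (A.1), $\int\phi^{(p+1)}F=2\epsilon r+O(h^2r^2)$. Since $\mu$ is even and $f'(0)\ne0$, it follows that

$$hr\le C\{r^{-1/s}\eta+r^pM(r)+r^{p+1}\}.\tag{A.12}$$

Suppose that $p$ is odd. Take $j=1$, with $\varphi\ge0$ supported in $(-2,2)$ and equal to one on $[-1,1]$. The two terms in braces in (A.11) now have the same sign, so

$$r^pM(r)\le C\{r^{-1/s}\eta+h^2r^2+r^{p+1}\}.$$

With (A.12), this gives $hr\le C\{r^{-1/s}\eta+r^{p+1}\}$. Taking $r$ to be a sufficiently small constant multiple of $v=h^{1/p}$ proves the lower bound for odd $p$.

For even $p$ we need a lemma.

**Lemma A.1.** *If $p$ is even and $\eta\le w^{p+2}$, then $M(v)\le Cw$.*

The hypothesis holds by (A.6). Put $r=\vartheta v$ in (A.12), where $0<\vartheta<1$. The lemma and $v^pw=hv$ give

$$\vartheta hv\le C(\vartheta v)^{-1/s}\eta+C\vartheta^phv.$$

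Since $p\ge2$, a small fixed $\vartheta$ yields $\eta\ge chv^{1+1/s}$, as required.

**Proof of Lemma A.1.** In this proof $x$ denotes a real integration variable. By (A.10), every Schwartz function $\phi$ satisfies

$$\int(\kappa\phi-\phi')\,d\mu_j+\int(\kappa\phi+\phi')\,d\mu_{j+1}\le C\|\phi\|_1+C\Big|\int\phi^{(p+2)}G(\cdot+2j)\Big|.\tag{A.13}$$

We shall sum over $j$, choosing $\phi$ so that the intermediate terms are non-negative. This is in the spirit of the test function method of Mitidieri and Pohozaev (2001).

Fix $\alpha>0$ with $\alpha(p+1/s)<1-1/s$. Let $\Psi(z)=1/(1+e^z)$ and $j_0=\lfloor w^{-2}\rfloor$. For $1\le t\le j_0$, put $a=a(t)=w(wt)^\alpha\le1$ and

$$\Phi(x,t)=AQT,\qquad A=a\Psi(x/a),\quad Q=\Psi(-tx/6),\quad T=e^{-ta/6}.$$

Write $\Phi_j=\Phi(\cdot,j)$, $z=x/a$ and $\sigma=tx/6$. By (A.6) and the choice of $\alpha$, we have $a(1)=w^{1+\alpha}\ge v$.

*Step 1: signs.* We have $\Psi'(z)=-\Psi(z)\Psi(-z)$, $z\Psi''(z)\ge0$ and $-z\Psi(-z)\le1$. With subscripts $x$ and $t$ denoting partial derivatives, it follows that

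$$A_{xt}=-\frac\alpha tz\Psi''(z)\le0,\qquad\frac{Q_{xt}}Q=\frac{\Psi(\sigma)}6+\frac{\sigma\Psi''(-\sigma)}{6Q}\le\frac16,$$

$$\frac{A_xQ_t+A_tQ_x}{AQ}=\frac{\Psi(\sigma)}6\{\alpha-(1-\alpha)z\Psi(-z)\}\le\frac16,$$

$$\frac{T_t}T\Big(\frac{A_x}A+\frac{Q_x}Q\Big)=\frac{1+\alpha}6\Big\{\Psi(-z)-\frac{at}6\Psi(\sigma)\Big\}\le\frac13.$$

Thus $\Phi_{xt}\le\frac23\Phi$.

Let $2\le j\le j_0$ and $j-1\le t\le j$. For $x\ge0$, both $A$ and $Q$ increase with $t$, and $T(t)\le2T(j)$. Hence $\Phi\le2\Phi_j$. For $x<0$, both $Q$ and $T$ decrease with $t$, while $a/2\le A\le a$ and $a(t)\le2a(j-1)$. Hence $\Phi\le4\Phi_{j-1}$. Integrating $\Phi_{xt}$ over $[j-1,j]$ and using $\kappa\ge3$, we obtain

$$\Phi_j'-\Phi_{j-1}'\le\kappa(\Phi_j+\Phi_{j-1}).\tag{A.14}$$

Now sum (A.13) with $\phi=\Phi_j$ over $1\le j\le j_0$. By (A.14), the total integrand against $\mu_j$ is non-negative for $2\le j\le j_0$. The integrand against $\mu_1$ is

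$$\kappa\Phi_1-\Phi_1'\ge\Psi(z)\Psi(-z)QT\big|_{t=1},$$

which is non-negative everywhere and at least $c$ on $|x|\le a(1)$. The integrand against $\mu_{j_0+1}$ is at least $-e^{-|x|}T(j_0)$, and $T(j_0)=O(w)$. Using (A.8), we conclude that

$$M(v)\le C(w+I_1+I_2+I_3),\tag{A.15}$$

where

$$I_1=\sum_j\|\Phi_j\|_1,\qquad I_2=\sum_j\Big|\int\Phi_j^{(p+2)}F(\cdot+2j)\Big|,\qquad I_3=\sum_j\Big|\int\Phi_j^{(p+2)}(G-F)(\cdot+2j)\Big|.$$

*Step 2: sizes.* At $t=j$, write $\tau=wj$ and $\lambda=\max(1/a,j)$. Then $a=w\tau^\alpha$, $T=\exp(-\tau^{1+\alpha}/6)$ and $\lambda=w^{-1}\max(\tau^{-\alpha},\tau)$. For fixed $b\ge1$ and $0\le\gamma<1$,

$$aT\lambda^b\le Cw^{1-b}\tau^{-\alpha(b-1)}e^{-\tau/12},\qquad\sum_{j\ge1}\tau^{-\gamma}e^{-c\tau}\le C/w.\tag{A.16}$$

Each derivative of $\Psi$ is $O(e^{-|z|})$. For fixed $k\ge1$, Leibniz's rule therefore gives

$$|\Phi_j^{(k)}(x)|\le CaT\lambda^{k-1}\sum_{\ell\in\{1/a,\,j/6\}}\ell e^{-\ell|x|}.\tag{A.17}$$

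Treating $x>0$ and $x<0$ separately, we find

$$\|\Phi_j\|_1\le aT(a+6/j)\le Cw^2\tau^{\alpha-1}e^{-\tau/12}.$$

Since $\alpha>0$, (A.16) gives $I_1\le Cw$.

By (A.1) and (A.17), the $j$th term of $I_2$ is at most

$$2|\epsilon\,\Phi_j^{(p)}(-2j)|+Ch^2\|\Phi_j^{(p)}\|_1\le ChaT\lambda^{p-1}.$$

Hence $I_2\le Chw^{1-p}\le Cw$, by (A.16) and (A.7).

For $I_3$, put

$$e_j=\Big\{\int e^{-|x|/6}|(G-F)(x+2j)|^s\,dx\Big\}^{1/s},$$

with $e_j=\eta$ if $s=\infty$. The sequence $(e_j)$ has $\ell^s$ norm at most $C\eta$. Both values of $\ell$ in (A.17) lie in $[1/6,\lambda]$. By Jensen's inequality, the $j$th term of $I_3$ is therefore at most $CaT\lambda^{p+1+1/s}e_j$. Let $1/s+1/s^*=1$. Since $\alpha(p+1/s)s^*<1$, Hölder's inequality and (A.16) give

$$I_3\le C\eta\,w^{-p-1/s}w^{-1/s^*}=C\eta\,w^{-p-1}\le Cw.$$

Substitution in (A.15) proves the lemma, and with it the lower bound. ∎

### Proof of the upper bound in Theorem 2.2

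Fix an even smooth function $\rho$, supported in $(-1,1)$, with integral one and vanishing moments of orders $1,\dots,2p$. Write $\rho_a=a^{-1}\rho(\cdot/a)$ and $r_a=|\cdot|*\rho_a-|\cdot|$. Then $r_a$ is supported in $[-a,a]$, $|r_a|\le Ca$ and $r_a''=2(\rho_a-\delta_0)$.

**Lemma A.2.** *For $0<W\le1$ there is a real, even, continuous function $V$ such that*

$$K*V=-2m*\rho_W,\qquad\|V\|_\infty\le CW^{-p},\qquad\|(tK)*V\|_\infty\le C.$$

*Here $tK$ denotes $t\mapsto tK(t)$, and $C$ does not depend on $W$.*

**Proof.** For $\xi>0$, $\widehat K(\xi)$ is a multiple of $\xi^{-p-1/2}J_{p+1/2}(\xi)$, so its real zeros are simple (Watson, 1944, §15.21). By (A.9), for each fixed $k\ge0$,

$$\widehat K^{(k)}(\xi)=2J\xi^{-p-1}\{\cos^{(k)}(\xi-(p+1)\pi/2)+O(1/\xi)\},\qquad\xi\to\infty.\tag{A.18}$$

The gaps between consecutive real zeros $\zeta$ therefore tend to $\pi$. Take a smooth partition of unity $\sum_\zeta\theta_\zeta=1$, with uniformly bounded first and second derivatives, in which $\theta_\zeta=1$ near $\zeta$ and the transitions occur in the middle thirds of the gaps.

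On the support of $\theta_\zeta$, the function

$$\widehat K(\xi)/(\xi-\zeta)=\int_0^1\widehat K'(\zeta+t(\xi-\zeta))\,dt$$

has modulus at least $c|\zeta|^{-p-1}$, by (A.18) and the simplicity of the zeros. Its first two derivatives are $O(|\zeta|^{-p-1})$. Also, $\widehat m(\xi)=\{1-\widehat K(\xi)\}/\xi^2$ and its derivatives are $O(|\zeta|^{-2})$ there. Define Schwartz functions $a_\zeta$ and $b_\zeta$ by

$$\widehat b_\zeta(\xi)=-2\theta_\zeta(\xi)\widehat m(\xi)\widehat\rho(W\xi),\qquad\widehat a_\zeta(\xi)=(\xi-\zeta)\widehat b_\zeta(\xi)/\widehat K(\xi).$$

The elementary inequality

$$(1+u^2)|\phi(u)|\le\|\widehat\phi\|_1+\|\widehat\phi\,''\|_1\tag{A.19}$$

and the rapid decay of $\widehat\rho$ give

$$\|a_\zeta\|_1\le C|\zeta|^{p-1}(1+W|\zeta|)^{-p-1},\qquad\|(tK)*a_\zeta\|_1\le C|\zeta|^{-2}.$$

The sums of these bounds over $\zeta$ are at most $CW^{-p}$ and $C$, respectively.

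Let $e_\zeta(u)=\frac i2\operatorname{sgn}(u)e^{i\zeta u}$, so that $-ie_\zeta'-\zeta e_\zeta=\delta_0$. Since $K*a_\zeta=-ib_\zeta'-\zeta b_\zeta$, we have $K*e_\zeta*a_\zeta=b_\zeta$. The uniformly convergent series $\sum_\zeta e_\zeta*a_\zeta$ thus has the three displayed properties. So does the even part of its real part, which we take as $V$. ∎

Choose $x_0>0$ with $f\ge f(0)/2$ on $[0,x_0]$, and a cutoff $\chi$ supported in $(-x_0,x_0)$. We construct a density $q$ for the measure $\mu$, and then recover $g$.

*Step 1: rounding the corner at scale $w$.* Let $W=\Lambda w$, where the constant $\Lambda\ge1$ is fixed below, and put

$$q_0(u)=F(u)+\epsilon\chi(hu)V(u).$$

By (A.7), $|q_0-F|\le C\Lambda^{-p}$. Taylor's theorem gives

$$K*\{\chi(h\cdot)V\}=\chi(h\cdot)\,K*V-h\chi'(h\cdot)\,(tK)*V+O(h^2\|V\|_\infty)=-2m*\rho_W+O(h),$$

and the remainder is supported in $|u|\le x_0/h+1$. From $2m=K*|\cdot|-|\cdot|$ we obtain $2m-2m*\rho_W=r_W-K*r_W$, where $\|K*r_W\|_s\le CW^2$. For fixed $\Lambda$, (A.1) now gives

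$$\|K*q_0-F-\epsilon r_W\|_s\le C(hw^2+h^{2-1/s}).\tag{A.20}$$

For odd $p$ we take $q=q_0$. In that case $\|\epsilon r_W\|_s\le Chv^{1+1/s}$, since $w=v$.

*Step 2: sharpening the corner when $p$ is even.* Fix an even smooth $\psi\ge0$, supported in $(-2,2)$, with $\psi\ge|f'(0)\rho^{(p-1)}|/J$. Write $\psi_v=v^{-1}\psi(\cdot/v)$. Since $hv^{-p}=w/v$,

$$w\psi_v\ge|\epsilon\rho_v^{(p-1)}|/J.\tag{A.21}$$

Let $P_1=\epsilon(r_v-r_W)/(2J)$, so that $P_1''=\epsilon(\rho_v-\rho_W)/J$. Let $P_2$ be the $(p+1)$-fold integral from $-\infty$ of $w(\psi_v-\psi_v*\rho_W)$.

The moments of orders $0,\dots,2p$ of both $P_1''$ and $P_2^{(p+1)}$ vanish. Hence $P_1$ and $P_2$ are smooth, are supported in $[-3W,3W]$, and have vanishing moments of orders $0,\dots,p-1$. For fixed $\Lambda$,

$$\|P_1\|_\infty\le Chw\le Cw^{p+1},\qquad\|P_2\|_\infty\le CW^p\|P_2^{(p+1)}\|_1\le Cw^{p+1}.$$

For odd integers $k$, put $\omega_k=\{1-w(|k|-1)\}_+$, and define the even function

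$$\nu(u)=\sum_{k\text{ odd}}\omega_k\{\operatorname{sgn}(k)P_1^{(p+1)}(u-k)+P_2^{(p+1)}(u-k)\}.$$

The summands have disjoint supports, contained in $|u|\le1/w+2=o(1/h)$. By (A.21) and (A.7),

$$\nu\ge-C(hW^{-p}+w/W)\ge-C/\Lambda,$$

where $C$ does not depend on $\Lambda$.

For $P=P_1$ or $P_2$, (A.9) gives

$$K*P^{(p+1)}(u)=J\{P(u+1)-P(u-1)\}+k_1*P(u).$$

The last term is $O(w^{p+2})$. By the moment conditions, it vanishes except within $3W$ of $\pm1$. The coefficients of consecutive translates in $\nu$ differ by at most $2w$, with one exception: the coefficient of $P_1^{(p+1)}$ increases by $2$ from $k=-1$ to $k=1$. Summation by parts therefore shows that $K*\nu-2JP_1=O(w^{p+2})$. This difference is supported on $O(1/w)$ intervals of length $O(w)$. Hence

$$\|K*\nu-\epsilon(r_v-r_W)\|_s\le Cw^{p+2}.\tag{A.22}$$

For even $p$ we take $q=q_0+\nu$, and note that $\|\epsilon r_v\|_s\le Chv^{1+1/s}$.

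*Step 3: recovering the transformation.* In both cases, fix $\Lambda$ so large that $q\ge f(0)/4$ on $|u|\le x_0/h$. Outside this interval $q=F$. By (A.6), (A.7), (A.20) and (A.22),

$$\eta_0:=\|K*q-F\|_s\le C(hv^{1+1/s}+h^{2-1/s}).$$

Choose the constant $b$ so that $\bar q=q+b\chi(h\cdot)$ has the same integral as $F$. We have $\int(q-F)=\int K*(q-F)$, and the latter integrand is supported in $|u|\le x_0/h+1$. Hölder's inequality and (A.1) bound this integral by $C(h^{1/s-1}\eta_0+h)$. Therefore $|b|\le C(h^{1/s}\eta_0+h^2)\to0$, and

$$\|K*\bar q-F\|_s\le C(\eta_0+h^{2-1/s}).$$

Since $\bar q$ is continuous and positive on $|u|\le x_0/h$, the relations

$$\int_0^{g(y)}\bar q(z/h)\,dz=\int_0^yf(z)\,dz\quad(y\le x_0),\qquad g(y)=y\quad(y\ge x_0)\tag{A.23}$$

define a transformation. It satisfies $\mathrm E\tilde f_{n,g}(hu)=K*\bar q(u)$. Multiplying the last norm bound by $(h/2)^{1/s}$ proves the upper bound in (2.12).

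Finally, $v\ge h$ when $s=\infty$, with equality only for $p=1$. When $s=2$, we have $v=O(h^{1/3})$ exactly for $p\le3$. This gives (a) and (b). ∎

### Proof of Corollary 2.1

Let $Y(x)$ be one summand of (1.2). It lies between $0$ and $C/h$, integrates to one over $[0,\infty)$, and is supported there within distance $h$ of $g(X_1)$. Thus $\operatorname{Var}\tilde f_{n,g}(x)\le C\,\mathrm EY(x)/(nh)$, which gives both upper bounds.

Each risk is at least the squared norm of the bias, so it remains to bound it below by $c/(nh)$. We may suppose that this norm is smaller than a small fixed constant. Then $\int_0^1\mathrm EY\ge c$ and $\int_0^2(\mathrm EY)^2\le C$. The first inequality implies $\mathrm P\{g(X_1)\le1+h\}\ge c$. On that event, $\int_0^2Y^2\ge1/(2h)$ by the Cauchy–Schwarz inequality. Hence $\int_0^2\operatorname{Var}\tilde f_{n,g}\ge c/(nh)$. ∎

### Proof of Theorem 2.3

We use the Paley–Wiener–Schwartz theorem: a continuous function of polynomial growth extends to an entire function of exponential type at most $\lambda$ exactly when its Fourier transform is supported in $[-\lambda,\lambda]$. Fix $0<\tau<1$.

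*Lower bound.* Define $\mu$ as before, and suppose that $\eta=\|K*\mu-F\|_\infty\le1$. Then (A.8) holds. Put $\lambda=(1+\tau)\sqrt{2\log(1/h)}$.

Let $\widehat K_0=\theta\widehat K$, where $\theta$ is a cutoff supported in $[-\lambda,\lambda]$ and equal to one on $[-\lambda+1,\lambda-1]$, with two derivatives bounded uniformly in $\lambda$. By (A.19),

$$|K(u)-K_0(u)|\le(1+u^2)^{-1}e^{-\lambda^2/2+O(\lambda)}.$$

With (A.8), this gives $\|K*\mu-K_0*\mu\|_\infty=O(h^{1+\tau})$.

The function $F_0=F-\epsilon|\cdot|$ has second derivative $O(h^2)$. Let $\omega$ be a fixed even Schwartz function with integral one and Fourier transform supported in $[-1,1]$. Then $\|F_0-F_0*\omega\|_\infty=O(h^2)$.

It follows that $K_0*\mu-F_0*\omega$ is entire of exponential type at most $\lambda$, and lies within $\eta+O(h^{1+\tau})$ of $\epsilon|u|$ on $\mathbb R$. By (2.13) and a change of scale,

$$\eta\ge\beta|\epsilon|/\lambda-O(h^{1+\tau}).\tag{A.24}$$

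*Upper bound.* Now put $\lambda=(1-\tau)\sqrt{2\log(1/h)}$. By symmetrization, choose a real even $U$ in (2.13) such that $R=|\cdot|-U$ satisfies $\|R\|_\infty\le\beta+\tau$. If $\omega$ is a Schwartz function with $\widehat\omega=1$ near $[-1,1]$, then $U''=U*\omega''=2\omega-R*\omega''$. Thus $U''$ is bounded. Write $\tilde U(u)=U(\lambda u)/\lambda$ and $\tilde R(u)=R(\lambda u)/\lambda$.

Let $\widehat L=\theta\widehat m/\widehat K$, where now the cutoff $\theta$ equals one on $[-\lambda-1,\lambda+1]$ and vanishes outside $[-\lambda-2,\lambda+2]$, again with uniformly bounded derivatives. Put

$$V=-L*\tilde U''-\tilde R.$$

By (A.19), $\|V\|_\infty\le e^{\lambda^2/2+O(\lambda)}=O(h^{\tau-1})$. Moreover,

$$K*V=-m*\tilde U''-K*\tilde R=\tilde U-K*|\cdot|=-2m-\tilde R.$$

With $x_0$ and $\chi$ as in the proof of Theorem 2.2, let $\chi_*(u)=\chi(h^{1-\tau/2}u)$ and $q=F+\epsilon\chi_*V$. Then $\|q-F\|_\infty=O(h^\tau)$. The function $K*(\chi_*V)-\chi_*\,K*V$ has supremum norm at most $C\|\chi_*'\|_\infty\|V\|_\infty=O(h^{\tau/2})$. Its $L^1$ norm is at most $C\|\chi_*'\|_1\|V\|_\infty=O(h^{\tau-1})$. By (A.1) and the rapid decay of $m$,

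$$K*q-F=-\epsilon\chi_*\tilde R+O(h^{1+\tau/2}),\qquad\int(q-F)=\epsilon\int K*(\chi_*V)=O(h^{\tau/2}).$$

The mass is therefore restored by $\bar q=q+b\chi(h\cdot)$ with $b=O(h^{1+\tau/2})$. The transformation (A.23) then shows that

$$B_\infty(h)\le(\beta+\tau)|\epsilon|/\lambda+O(h^{1+\tau/2}).\tag{A.25}$$

Letting $h\to0$ and then $\tau\to0$ in (A.24) and (A.25) proves the theorem. ∎
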